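# The Cost of Exact Self-Tuning in Multiproposal Elliptical Slice Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiproposal Elliptical Slice Sampling uses $M$ parallel likelihood evaluations per round to shrink its bracket faster. We ask how few rounds any such sampler can use if it must remain exact for every likelihood. On an arc of length $\varepsilon$, shrinking takes order $\log(1/\varepsilon)$ rounds. We construct a tuning-free, rejection-free update that takes an explicit multiple of $\log\log(1/\varepsilon)$, and prove a lower bound for all exact updates, reversible or not. For $M=1$ the constants coincide: the optimal cost is $(1+o(1))\log_\varphi\log(1/\varepsilon)$, where $\varphi$ is the golden ratio. This is 44% more than is needed when the slice is known to be an arc. For general $M$ the relative price of exactness is positive and asymptotic to $1/M$.

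## 1 Introduction

A self-tuning Markov chain Monte Carlo (MCMC) algorithm spares its user the choice of a step size. It pays for this in every iteration, because it must find the local scale of the target without disturbing the stationary distribution. When the likelihood is expensive, that search dominates the running time.

Elliptical Slice Sampling (ESS; Murray et al., 2010) is such an algorithm for targets
$$\pi(x)\propto L(x)\,\mathcal N(x;\mu,\Sigma).$$
We take $L$ to be lower semicontinuous, measure angles on $\mathbb T=\mathbb R/\mathbb Z$, and write $|\cdot|$ for both length and distance. From the state $x$, the sampler draws $\nu\sim\mathcal N(\mu,\Sigma)$, $\alpha\sim\mathcal U(\mathbb T)$ and $y\sim\mathcal U(0,L(x))$. These define an ellipse and an open *slice*,
$$e(\theta)=\mu+(x-\mu)\cos2\pi(\theta-\alpha)+(\nu-\mu)\sin2\pi(\theta-\alpha),\qquad S=\{\theta:L(e(\theta))>y\}.$$
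Angles in $S$ are called *valid*. By rotation invariance of the prior, in stationarity $\alpha$ is uniform on $S$ given $(e,y)$. The next state is $e(\theta)$ for a new valid angle $\theta$.

ESS finds $\theta$ by drawing angles from a bracket and cutting the bracket at each invalid one. Multiproposal Elliptical Slice Sampling (MESS; Senn et al., 2026) draws $M$ angles in parallel and cuts at all of them, which lowers the number of rounds. Is this the best use of $M$ processors? To make the question precise, we allow any placement of the evaluations.

**Definition 1.1 (Angle update).** An *angle update* receives $\alpha$ and an independent random seed $\xi$. In each round it chooses at most $M$ angles, as a measurable function of $\alpha$, $\xi$ and the earlier answers, and learns which are valid. After $R$ rounds it returns $\theta$.

- It is *exact* if, for every finite union $S$ of open arcs, $\alpha\sim\mathcal U(S)$ implies $R<\infty$ almost surely and $\theta\sim\mathcal U(S)$.
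- It is *ideal on arcs* if $\theta\sim\mathcal U(S)$ from every $\alpha\in S$ whenever $S$ is a single arc.

The original ESS has both properties. MESS with uniform selection is exact, and is ideal on an arc unless its initial cut falls in that arc.

In this article, we bound the best constant $c$ for which an update with both properties can achieve
$$\mathbb ER\le(c+o(1))\log\log(1/\varepsilon)$$
on arcs of length $\varepsilon\to0$. We show that it lies between explicit numbers $c_M^-$ and $c_M^+$, which satisfy
$$c_1^-=c_1^+=\frac1{\log\varphi},\qquad\varphi=\frac{1+\sqrt5}2,\tag{1}$$
and, for $M\ge2$,
$$1+\frac1M-\frac1{M\log(M+1)}\ \le\ c_M^-\log(M+1)\ \le\ c_M^+\log(M+1)\ \le\ 1+\frac1M.\tag{2}$$
If exactness is required only on arcs, the best constant is $1/\log(M+1)$. Remaining correct on other slices therefore has a first-order cost even when the actual slice is an arc.

Section 2 constructs the update and Section 3 proves the lower bound. Section 4 compares the cost with that of MESS and bounds it in stationarity. Section 5 discusses earlier work, Section 6 evaluates the constants and treats an inverse problem, and Section 7 concludes. The longer proofs are in the appendices.

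## 2 Elliptical slice sampling by scale search

The update searches a nested family of random brackets for one of about the right size, and then shrinks inside it. A proposal is returned only if its own search would select the same bracket. Invalid answers at coarse scales serve both searches, whereas valid answers at fine scales must be obtained twice. We unbalance the search accordingly.

### 2.1 The updating procedure

Let $s>1$ solve $s^{M+1}=s+M$, and put
$$c_M^+=\frac1{M\log s}.$$

**Definition 2.1 (Random grids).** Draw $\omega\sim\mathcal U(\mathbb T)$. Retain each integer $m\ge1$ independently with probability $\gamma_m=(\log(m+2))^{-1/2}$, and list the retained integers as $m_1<m_2<\cdots$. For $j\ge1$, let $I_j(z)=(\ell_j(z),r_j(z)]$ be the cell of the grid $\omega+2^{-m_j}\mathbb Z$ containing $z$. Put $m_0=0$ and $I_0(z)=\mathbb T$. We call $j$ a *level*.

**Definition 2.2 (Search tree).** Let $F(t)=1$ for $0\le t\le M$, and
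$$F(t)=MF(t-M-1)+F(t-M)\quad\text{for }t>M.$$
A *block of type $t$* consists of $F(t)$ consecutive levels. It is a leaf if $t\le M$. Otherwise its children are $M$ blocks of type $t-M-1$ followed by one of type $t-M$.

Tile $\{0,1,\dots\}$ by consecutive blocks $Q_1,Q_2,\dots$, with $Q_k$ of type $Mk^2$. The node $Q_{\ge k}=Q_k\cup Q_{k+1}\cup\cdots$ has children $Q_k$ and $Q_{\ge k+1}$, and $Q_{\ge1}$ is the root. The *split levels* of a node are the least elements of its children other than the first.

Let $D_j$ be the number of internal nodes containing $j$, and define
$$A_j=\{i\le j:\ i\text{ is a split level of a node containing }j\},$$
$$B_j=\{1+\max V:\ V\text{ is a finite node containing }j\}.$$
The next lemma is proved in Appendix A.

**Lemma 2.1 (Properties of the tree).**

1. $j\in A_j$ for $j\ge1$.
2. $B_j\cap A_{j'}\ne\emptyset$ whenever $j<j'$.
3. $D_j+|B_j|/M\le c_M^+\log(j+2)+C\sqrt{\log(j+2)}$, where $C$ depends only on $M$.

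Level $j$ is *clear* for $z\in S$ if $j=0$, or if $r_j(z)$ and all $\ell_i(z)$ with $i\in A_j$ are invalid. Since $S$ is open, $\ell_j(z)$ is valid for all large $j$. Hence there is a largest clear level $J(z)$.

**Algorithm 1: Search$(z,V)$**

1. If $V=\{j\}$, return $j$ when $j=0$ or $r_j(z)$ is invalid, and otherwise fail.
2. In one round, evaluate $\ell_i(z)$ at the split levels $i$ of $V$. For each valid one, discard the children of $V$ that start at or after $i$.
3. Search the remaining children from last to first. Return the first success, and fail if there is none.

A leaf $j$ escapes the discarding rule exactly when $\ell_i(z)$ is invalid for all $i\in A_j$. There are finitely many such leaves, and they are visited in decreasing order. Thus Search$(z,\text{root})$ returns $J(z)$.

**Algorithm 2: Scale-search update**

1. Draw the grids, generating levels as needed. Compute $J=J(\alpha)$ and set $H=I_J(\alpha)$.
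2. Draw a proposal $\theta\sim\mathcal U(H)$ and evaluate it. If it is invalid, go to step 5.
3. Evaluate $\ell_i(\theta)$ for $i\in B_J$, $M$ per round. If all are valid, return $\theta$.
4. Compute $J(\theta)$. If it equals $J$, return $\theta$.
5. Cut $H$ at $\theta$, keep the piece containing $\alpha$, and go to step 2. If $H=\mathbb T$, the cut only opens the circle.

On $L^2(\mathcal U(S))$, let $\Pi_S$ average a function over $S$, and let $\Pi_{\rm comp}$ average it over each connected component.

**Proposition 2.1 (Invariance).** For every nonempty open $S$, Algorithm 2 terminates almost surely. Its kernel $P_S$ is self-adjoint and satisfies $\Pi_S\le P_S\le\Pi_{\rm comp}$ as quadratic forms. The update is exact and ideal on arcs, and the resulting chain is $\pi$-reversible.

**Theorem 2.1 (Upper bound).** Suppose that $S$ has length $\varepsilon$ and at most $K$ components, and that $\alpha\sim\mathcal U(S)$. Then Algorithm 2 satisfies
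$$\mathbb ER\le c_M^+\lambda+C\sqrt\lambda,\qquad\lambda=\log\log(16/\varepsilon),\tag{3}$$
where $C$ depends only on $K$ and $M$.

The algorithm knows neither $K$ nor $\varepsilon$. We prove the proposition next and the theorem in Appendix B.

### 2.2 Validity of the updating procedure

Fix the grids, and call the level sets in $S$ of $z\mapsto(J(z),I_{J(z)}(z))$ *classes*. If $j\ge1$ is clear for $z$, both endpoints of $I_j(z)$ are invalid. The component of $z$ then lies in that cell. The cells are nested, so $j$ is clear for the whole component. Hence every class is a union of components.

Let $\mathcal C$ be the class of $\alpha$ and $I=I_J(\alpha)$. Level $J$ is clear for every valid $\theta\in I$. If step 3 succeeds, Lemma 2.1(2) shows that no larger level is clear for $\theta$. Steps 2–4 therefore return $\theta$ exactly when $\theta\in\mathcal C$.

We may generate the proposals from independent $\zeta_1,\zeta_2,\ldots\sim\mathcal U(I)$, skipping points outside the current bracket. Cuts occur only outside $\mathcal C$, so the bracket always contains the component of $\alpha$. Some $\zeta_i$ falls in that component, which proves termination.

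Given the final bracket $H$, the output is uniform on $\mathcal C\cap H$. Moreover, with the same sequence $(\zeta_i)$, every starting point in $\mathcal C\cap H$ produces the same cuts and the same final bracket. Using one sequence per class, the sets $\mathcal C\cap H$ thus form a random partition of $S$ into unions of components. The kernel $P_S$ is the expectation of the operator that averages over the cells of this partition.

That operator is an orthogonal projection between $\Pi_S$ and $\Pi_{\rm comp}$, which gives self-adjointness, exactness and the inequalities. If $S$ is an arc, the partition has one cell. Finally, a stationary step $x\to x'$ satisfies
$$\mathbb E[f(x)g(x')]=\mathbb E\langle f\circ e,P_S(g\circ e)\rangle_{\mathcal U(S)},$$
which is symmetric in $f$ and $g$. ∎

## 3 Lower bound

For $p\in(0,1/2)$ and $q=1-p$, let $\kappa>0$ be the solution of
$$\sum_{k=0}^M\big(p^M/q^k\big)^\kappa=1.\tag{4}$$
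It exists and is unique because every base is less than one. Define
$$c(p)=\frac{1+1/\kappa}{M\log(1/p)},\qquad c_M^-=\sup_p c(p).$$

An update can be tailored to any one length, so we average over scales. Throughout this section, $S$ is a uniformly placed open arc of length $\varepsilon$, where $\log_2(1/\varepsilon)\sim\mathcal U[2,N+2]$, and $\alpha\sim\mathcal U(S)$.

**Theorem 3.1 (Lower bound).** For every exact update, every $p\in(0,1/2)$, and all integers $w\ge1$ and $T\ge0$,
$$\mathbb P\big(R\le T,\ |\theta-\alpha|\ge2^{-w}\varepsilon\big)\le2^{2-w}+\frac{M(2w+3)^2(T+1)}{p^2}\,\frac{e^{T/c(p)}}N.\tag{5}$$
If the update is also ideal on arcs, then $\mathbb P(R\le c\log N)\to0$ as $N\to\infty$ for every $c<c_M^-$, and
$$\limsup_{\varepsilon\to0}\frac{\mathbb E[R\mid\varepsilon]}{\log\log(1/\varepsilon)}\ge c_M^-.$$

The proof combines two estimates. The first limits how quickly an update can find the scale of $S$. The second limits how much mass it can send from different scales to the same destination.

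Let $\mathcal E$ be the event that the update stops with $\theta\in S$, and that $\alpha$, $\theta$ and the two endpoints of $S$ are at mutual distances at least $2^{-w}\varepsilon$. Call an angle *near* if its distance from $\alpha$ is less than $2^{-w-3}\varepsilon$, *far* if that distance exceeds $\varepsilon$, and *intermediate* otherwise. On $\mathcal E$, near angles are valid, far angles are invalid, and $\theta$ is intermediate. We use four counts:

- $\tau$ is the number of rounds before the first that contains an intermediate query, with $\tau=R$ if there is none;
- $a_0$ is the number of invalid queries in those $\tau$ rounds;
- $a$ is the total number of invalid queries;
- $b$ is the total number of valid intermediate queries.

**Lemma 3.1 (Forward bound).** For every update, every $u>0$ and every integer $t\ge0$,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\mathbb 1_{\{\tau=t\}}u^{a_0}\big]\le\frac{M(w+3)}N\Big(\sum_{k=0}^Mu^k\Big)^t.$$

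**Lemma 3.2 (Inflow bound).** For every exact update,
$$\mathbb E\big[\mathbb 1_{\mathcal E}\,q^ap^b\big]\le\frac{(2w+3)^2}{p^2N}.$$

The lemmas are proved in Appendices C and D.

*Proof of Theorem 3.1.* Take $u=q^{-\kappa}$, so that $\sum_ku^k=p^{-\kappa M}$ by (4). Put
$$\Psi_1=\big(q^{-a_0}p^{M\tau}\big)^\kappa,\qquad\Psi_2=q^ap^b,\qquad\mathcal E_T=\mathcal E\cap\{R\le T\}.$$
By Lemma 3.1 summed over $t\le T$, and by Lemma 3.2, both $\mathbb E[\mathbb 1_{\mathcal E_T}\Psi_1]$ and $\mathbb E[\mathbb 1_{\mathcal E_T}\Psi_2]$ are at most $M(2w+3)^2(T+1)/(p^2N)$.

The queries counted by $a-a_0$ and by $b$ all come after round $\tau$. On $\mathcal E_T$ we therefore have $a-a_0+b\le M(T-\tau)$. Since $p<q$, this gives $\Psi_2\ge q^{a_0}p^{M(T-\tau)}$, and so
$$\Psi_1^{1/(1+\kappa)}\Psi_2^{\kappa/(1+\kappa)}\ge p^{\kappa MT/(1+\kappa)}=e^{-T/c(p)}.$$
Hölder's inequality now bounds $\mathbb P(\mathcal E_T)$ by the second term in (5). Each of $\alpha$ and $\theta$ is uniform on $S$, so each is within $2^{-w}\varepsilon$ of an endpoint with probability at most $2^{1-w}$. This proves (5).

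If the update is ideal on arcs, then $\mathbb P(|\theta-\alpha|<2^{-w}\varepsilon)\le2^{1-w}$. Choose $p$ with $c(p)>c$, set $T=\lfloor c\log N\rfloor$, and let first $N$ and then $w$ tend to infinity. This gives the second claim. The third follows because $\log\log(1/\varepsilon)\le\log(N+2)$, while $\mathbb P(\varepsilon<\varepsilon_0)\to1$ for each fixed $\varepsilon_0>0$. ∎

**Remark 3.1 (Likelihood values).** The theorem also constrains updates that use the values of $L$ along the ellipse, provided they are exact on every such slice. For an indicator likelihood the values reveal only validity, and $y$ can be absorbed into the seed.

**Remark 3.2 (Exactness on arcs only).** For updates that need only be ideal on arcs, Lemma 3.1 with $u=1$ gives the lower constant $1/\log(M+1)$. It is attained by making $Q_k$ a complete $(M+1)$-ary tree of depth $k^2$ and returning the first valid proposal. Appendix B then applies with the terms involving $B_j$ deleted.

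## 4 Computational and statistical scaling

We first record the cost of MESS for comparison. Put $h_M=\frac12+\dots+\frac1{M+1}$.

**Proposition 4.1 (Cost of shrinking).** On an arc $S$ of length $\varepsilon\to0$, with $\alpha\sim\mathcal U(S)$, MESS satisfies $R/\log(1/\varepsilon)\to1/h_M$ in probability.

*Proof.* Continue cutting forever, ignoring acceptances, and measure positions from the uniform initial cut. Given the brackets so far, $\alpha$ is uniform in the current one. Successive length ratios are therefore independent size-biased spacings of $M$ uniform points. They have the $\mathrm{Beta}(2,M)$ law, whose mean logarithm is $-h_M$. After $i$ rounds the length is almost surely $\exp(-(h_M+o(1))i)$.

Fix $\eta\in(0,1)$. A round with bracket longer than $\varepsilon^{1-\eta}$ succeeds with probability at most $M\varepsilon^\eta$, and with high probability there are $O(\log(1/\varepsilon))$ such rounds. Conversely, some proposal has been valid once the bracket is shorter than the distance from $\alpha$ to $S^c$. With high probability that distance exceeds $\varepsilon^{1+\eta}$. Let $\eta\to0$. ∎

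Theorem 2.1 also bounds the average cost along the chain.

**Proposition 4.2 (Stationary cost).** Let $L=e^{-\Phi}$ with $\Phi\in C^1$, and suppose that every slice has at most $K$ components. Put $\Gamma=\mathbb E_\pi\|\Sigma^{1/2}\nabla\Phi\|$. In stationarity, Algorithm 2 satisfies (3) with $\lambda=\log\log(16+48\Gamma)$, in every dimension.

*Proof.* Given $e$, the pair $(\alpha,y)$ is uniform under the graph of $g=L\circ e$. Hence
$$\mathbb E\big[\,|S|^{-1}\mid e\,\big]=\frac{\max g}{\int g}\le1+\frac{\int|g'|}{2\int g}.$$
The last term has expectation
$$\tfrac12\,\mathbb E\,|g'(\alpha)/g(\alpha)|=\pi\,\mathbb E\,|\nabla\Phi(x)^\top(\nu-\mu)|=\sqrt{2\pi}\,\Gamma\le3\Gamma.$$
The bound (3) is increasing and concave in $1/\varepsilon$, so Jensen's inequality finishes the proof. ∎

As for mixing, Proposition 2.1 shows that the Dirichlet form of the chain is at least that of exact sampling from the current component of the slice. Algorithm 2 does not look for distant components, and we do not claim that it mixes as well as MESS when those matter.

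One extra round restores the global proposals of MESS. Draw $M$ uniform angles, return a uniformly chosen valid one if there is any, and otherwise run Algorithm 2. The success probability does not depend on $\alpha$. The new kernel is therefore a mixture of $\Pi_S$ and $P_S$, and our bounds persist.

## 5 Related work

Shrinkage is due to Neal (2003). His doubling procedure already uses random dyadic intervals, and tests whether the proposal would have produced the same interval. Steps 3–4 of Algorithm 2 follow that principle, as does the reversibility check of Biron-Lattes et al. (2024). Hasenpflug et al. (2025) prove reversibility and positivity of ESS.

Yallup et al. (2026) and Campbell (2026) give precise cost analyses of slice sampling. Campbell also removes redundant evaluations from Neal's test and tunes the initial width from earlier iterations. With an oversized initial bracket, all the schemes he studies cost about $2\log(1/\varepsilon)$ evaluations, in agreement with Proposition 4.1 at $M=1$. Prefetching the ESS proposals in the manner of Brockwell (2006) divides the number of rounds by $M$ and leaves its order unchanged. Pozza and Zanella (2024) limit the spectral gap obtainable from one round of proposals, whereas we count adaptive rounds.

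The closest complexity result is that of Chewi et al. (2022). They show that sampling a univariate strongly log-concave, log-smooth density with known mode has query complexity doubly logarithmic in the condition number. Their algorithm is a binary search over scales. We take that idea, and the expectation of a doubly logarithmic rate, from them, and Lemma 3.1 is a weighted form of the counting behind their lower bound. Our contributions are the construction that stays exact without shape assumptions, the inflow bound, and the resulting constants.

Unbounded search goes back to Bentley and Yao (1976), and the use of Fibonacci trees for answers of unequal cost is classical (Knuth, 1998, Section 6.2.1). The random slice in Appendix D adapts the probabilistic method for weighted set-pair inequalities such as that of Tuza (1987).

## 6 Results

### 6.1 The constants

For $M=1$ we have $s=\varphi$. Taking $p=\varphi^{-2}$ gives $q=\varphi^{-1}$ and $\kappa=1$, so $c(p)=1/\log\varphi$. Theorems 2.1 and 3.1 imply $c_M^-\le c_M^+$, and (1) follows. Any parallel update can be run one evaluation at a time, so the golden-ratio lower bound also applies to the total number of evaluations for every $M$.

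For $M\ge2$, take $p=1/(M+1)$. Every base in (4) is then at most $M^{-M}$, so $\kappa\le\log(M+1)/(M\log M)$. Thus
$$c(p)\log(M+1)\ge\frac1M+\frac{\log M}{\log(M+1)}.$$
Together with $\log M\ge\log(M+1)-1/M$, this gives the first inequality in (2). The last follows from $s^{M+1}\ge M+1$. Table 1 shows that suitable choices of $p$ bring the bounds within 1% of each other at the listed values of $M$.

| $M$ | Arcs only: $1/\log(M+1)$ | $p$ | Lower bound $c(p)$ | Upper bound $c_M^+$ |
|---|---|---|---|---|
| 1 | 1.4427 | $\varphi^{-2}$ | 2.0781 | 2.0781 |
| 2 | 0.9102 | 1/3 | 1.1832 | 1.1916 |
| 5 | 0.5581 | 0.23 | 0.6425 | 0.6486 |
| 10 | 0.4170 | 0.15 | 0.4514 | 0.4546 |
| 100 | 0.2167 | 0.02 | 0.2186 | 0.2189 |

*Table 1: Numerical values of the coefficients of $\log\log(1/\varepsilon)$.*

### 6.2 Solute transport

In the transport example of Senn et al. (2026), the unknown is an antisymmetric $d\times d$ matrix $A$. One observes coordinates of $(A+\kappa_0I)^{-1}g$, for fixed $\kappa_0>0$ and $g$, with Gaussian noise of variance $\sigma^2$.

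The potential is a ratio of polynomials of degree at most $2d$, with positive denominator. The boundary of a slice consists of zeros of a nonzero trigonometric polynomial of degree at most $2d$, so $K\le4d$. Antisymmetry gives $\|(A+\kappa_0I)^{-1}\|\le1/\kappa_0$, and hence $\Gamma=O(\sigma^{-2})$. For fixed $d$ and data, Proposition 4.2 bounds the stationary cost by $(c_M^++o(1))\log\log(1/\sigma)$ rounds per iteration as $\sigma\to0$.

## 7 Concluding remarks

An exact self-tuning update must find the scale around its starting point and then confirm it around its destination. With one processor, this raises the optimal cost from $\log_2\log(1/\varepsilon)$ to $\log_\varphi\log(1/\varepsilon)$. With many processors the confirmation can be batched, and its relative cost is asymptotic to $1/M$.

We have not determined the exact constant for fixed $M\ge2$. The comparison with MESS is also asymptotic in $\varepsilon$. We report no experiments, and on moderately short slices the lower-order terms may favor MESS.

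## A Proof of Lemma 2.1

(1) For $j\ge1$, take the largest node with least element $j$. It is neither the root nor a first child, so $j$ is a split level of its parent.

(2) Take the smallest node containing $j$ and $j'$, and let $V$ be its child containing $j$. This child is not the last, so it is finite, and $1+\max V$ is a split level not exceeding $j'$. That level lies in both $B_j$ and $A_{j'}$.

(3) Let $j\in Q_k$. The path from the root to $Q_k$ contributes $k$ to $D_j$, and $Q_k$ contributes one element to $B_j$. Within $Q_k$, a step to a last child lowers the type by $M$ and adds nothing to $B_j$. Any other step lowers the type by $M+1$ and adds one element. Types are nonnegative, so
$$D_j+|B_j|/M\le k^2+k+1.$$
Induction using $s^{M+1}=s+M$ gives $F(t)\ge s^{t-M}$. For $k\ge2$ it follows that $j\ge|Q_{k-1}|\ge s^{M(k-1)^2-M}$. Hence $(k-1)^2\le1+c_M^+\log j$, which proves the bound. ∎

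## B Proof of Theorem 2.1

Constants $C$ depend only on $K$ and $M$. Put $n=\lceil\log_2(4/\varepsilon)\rceil\ge2$, so that $4\cdot2^{-n}\le\varepsilon<8\cdot2^{-n}$ and $\log n\le\lambda+1$. Let $G$ be the component of $\alpha$, and let $\Lambda=1+\log(\varepsilon/|G|)$. Since $\mathbb E[\varepsilon/|G|]\le K$, we have $\mathbb E\Lambda^2\le C$.

**Bad scales.** Call an integer $m\ge1$ *bad* for $z\in S$ in either of two cases:

- $m\le n$, and an endpoint of the cell of $z$ in $\omega+2^{-m}\mathbb Z$ is valid;
- $m>n$, and the left endpoint of that cell is invalid.

Badness does not depend on which integers are retained. Given $\alpha$, each endpoint is uniform on an arc of length $2^{-m}$, so the first case has probability at most $2\varepsilon2^m$. The second requires $\alpha$ to lie within $2^{-m}$ of the left end of its component, which has probability at most $K2^{-m}/\varepsilon$. Therefore
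$$\mathbb P(m\text{ is bad for }\alpha)\le16K\,2^{-|m-n|}.\tag{B.1}$$
Define
$$W(z)=\sum_{j\ge1}\mathbb 1\{m_j\text{ is bad for }z\}\log(n+m_j).$$
Independence of retention and the Cauchy–Schwarz inequality give
$$\mathbb EW(\alpha)\le\mathbb E[W(\alpha)\Lambda]\le C\sum_{m\ge1}\gamma_m\log(n+m)\,2^{-|m-n|/2}\le C\sqrt{\log n}.\tag{B.2}$$

**Cost of the searches.** Let $j_0\le n$ be the number of retained integers up to $n$. Call $z$ *regular* if $W(z)=0$. For regular $z$, the search descends directly to $j_0$ and returns it within $D_{j_0}+1$ rounds. If $\alpha$ and a valid proposal $\theta$ are both regular, step 3 returns $\theta$.

For general $z$, every visited node contains a visited leaf. The search therefore takes at most $\sum(D_j+1)$ rounds, summed over the visited leaves $j$. At a leaf that fails, $\ell_j(z)$ is invalid and $r_j(z)$ is valid, so $m_j$ is bad. At the leaf that succeeds, either $j\le n$ or $m_j$ is bad.

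By Lemma 2.1(3) and $j\le m_j$, the cost of the search plus $|B_{J(z)}|$ is thus at most $C(\log n+W(z))$. If $z$ is not regular, then $W(z)\ge\log n$. Writing $N_p$ for the number of proposals, we obtain
$$R\le D_{j_0}+\frac{|B_{j_0}|}M+2+N_p+C\sum_{\text{valid proposals }\theta}\big(W(\alpha)+W(\theta)\big).\tag{B.3}$$
Here we used that there is at least one valid proposal, and that at most one has $W(\alpha)=W(\theta)=0$.

**Intensity of the proposals.** Condition on $\alpha$ and the grids, and use the sequence $(\zeta_i)$ of Section 2.2. The current bracket contains $G$ and none of the earlier points of the sequence. For $\zeta_i=z$ to be a proposal, one of the at most two minimal arcs in $I$ containing $G\cup\{z\}$ must therefore be free of earlier points.

Such an arc has length $h\ge\max(|G|,|z-\alpha|)$, and $\sum_{i\ge1}(1-h/|I|)^{i-1}/|I|=1/h$. The proposals consequently have intensity at most
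$$\frac2{\max(|G|,|z-\alpha|)}.\tag{B.4}$$
Among sets of a given length, an arc centered at $\alpha$ maximizes the integral of (B.4). A set $U\supseteq G$ thus receives at most $4(1+\log(|U|/|G|))$ proposals on average.

Taking $U=S$ shows that the $W(\alpha)$ terms of the sum in (B.3) have expectation at most $4\,\mathbb E[W(\alpha)\Lambda]$. By (B.4), the $W(\theta)$ terms have expectation at most
$$\mathbb E\Big[\frac2{|G|}\int_SW(z)\,dz\Big]\le2K\,\mathbb EW(\alpha),$$
because $G$ depends only on $\alpha$ and the integral only on the grids. Both bounds are $O(\sqrt{\log n})$ by (B.2).

**Size of the bracket.** Taking $U=I$ gives $\mathbb EN_p\le C+C\,\mathbb E(n-m_J)^+$. Let $m^*$ be the smaller of $n+1$ and the least integer that is bad for $\alpha$. By (B.1), $\mathbb E(n+1-m^*)\le C$.

Every level $j$ with $m_j<m^*$ is clear for $\alpha$. Retention is independent of $m^*$, and each integer below $m^*$ is retained with probability at least $\gamma_n$. The gap from $m^*$ down to the largest such $m_j$ therefore has mean at most $1/\gamma_n$. Hence $\mathbb EN_p\le C\sqrt{\log n}$.

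Substituting these estimates in (B.3), and applying Lemma 2.1(3) to $j_0\le n$, proves (3). ∎

## C Proof of Lemma 3.1

Given $\varepsilon$, the angle $\alpha$ is uniform on $\mathbb T$. Thus $\varepsilon$ is independent of $(\alpha,\xi)$, and we condition on the latter pair.

For a word $\mathbf k\in\{0,\dots,M\}^t$, run the update with artificial answers: in round $i$, the $k_i$ queries farthest from $\alpha$ are invalid and the others are valid. Break ties by index, and discard words for which this run is impossible. Let $U(\mathbf k)$ consist of the queries of round $t+1$, or of the output if the update stops after round $t$. This set has at most $M$ elements and does not depend on $S$.

On $\mathcal E\cap\{\tau=t\}$, all queries in the first $t$ rounds are near or far. The true answers therefore agree with those of a word $\mathbf k$ with $\sum_ik_i=a_0$, and $U(\mathbf k)$ contains an intermediate angle.

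A fixed angle at distance $d$ from $\alpha$ is intermediate only if $\varepsilon\in[d,2^{w+3}d]$. This has probability at most $(w+3)/N$. Summing over the elements of $U(\mathbf k)$, and then over words with weights $u^{\sum_ik_i}$, proves the lemma. ∎

## D Proof of Lemma 3.2

We build a random slice that the update can mistake for arcs of many different lengths, all containing a common small interval. Exactness limits the total flow into that interval.

**The random slice.** Put $\delta=2^{-N-w-3}$, and fix $z\in\mathbb T$ and $v_-,v_+\in[0,1)$. Remove from $\mathbb T$ the points $z\pm\delta$ and $z+\frac12$, and the points $z\pm2^{v_\pm+i}$ for integers $i$ with $\delta<2^{v_\pm+i}<\frac12$. What remains is the *core* $(z-\delta,z+\delta)$ and finitely many open arcs, which we call *shells*.

Let $S^*$ contain the core, and each shell independently with probability $p$. For every realization of $S^*$, exactness gives
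$$\int_{S^*}\mathbb P\big(|\theta-z|<\delta\ \big|\ \alpha,S^*\big)\,d\alpha=2\delta.\tag{D.1}$$

**Comparison with arcs.** Let $\mathcal A$ be the family of arcs $S=(z-X,z+Y)$ with $X\in2^{v_-+\mathbb Z}$, $Y\in2^{v_++\mathbb Z}$ and $\varepsilon=X+Y\in[2^{-N-2},\frac14]$. Say that the run $(S,\alpha,\xi)$ *hits* if it lies in $\mathcal E$ and its output is in the core.

Since $\delta\le2^{-w-1}\varepsilon$, a hit forces
$$X,\ Y,\ |\alpha-z|\ \in\ (2^{-w-1}\varepsilon,\ \varepsilon).\tag{D.2}$$
In particular, $X$ and $Y$ are within a factor $2^{w+1}$ of $|\alpha-z|$. For each $\alpha$, at most $(2w+3)^2$ arcs in $\mathcal A$ can therefore give a hit.

Say that $S^*$ *imitates* a run if it contains $\alpha$ and gives the same answer as $S$ to every query of that run. With the same $\alpha$ and $\xi$, the update then has the same output on $S^*$ as on $S$. Averaging (D.1) over $S^*$ yields
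$$\sum_{S\in\mathcal A}\int_S\mathbb E_\xi\big[\mathbb 1\{\text{hit}\}\,\mathbb P_{S^*}(\text{imitation})\big]\,d\alpha\le2\delta(2w+3)^2.\tag{D.3}$$

**Probability of imitation.** Consider a run that hits, and suppose that neither $\alpha$ nor any valid query is a removed point. By (D.2), the core lies in $S$, and each shell is contained in $S$ or disjoint from it.

The near queries and $\alpha$ lie on one side of $z$, at distances between $\frac34|\alpha-z|$ and $\frac54|\alpha-z|$. They therefore meet at most two shells. The other valid queries meet at most $b$ shells. The invalid queries meet at most $a$ shells, all disjoint from $S$. Hence
$$\mathbb P_{S^*}(\text{imitation})\ge q^ap^{b+2}.\tag{D.4}$$

**Averaging.** Integrate (D.3) over $z$, $v_-$ and $v_+$. The sum over $\mathcal A$ and the integrals over $v_\pm$ combine into the measure $dX\,dY/(XY\log^22)$. Change variables from $(z,X,Y)$ to $(z,l,\varepsilon)$, where $l=z-X$. The Jacobian is one, and $XY\le\varepsilon^2$.

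For a fixed run in $\mathcal E$, the centers $z$ that give a hit fill the interval $(\theta-\delta,\theta+\delta)\subset S$. The removed points inside $S$ are among
$$z\pm\delta,\qquad z-2^{-i}(z-l),\qquad z+2^{-i}(l+\varepsilon-z),\qquad i\ge1.$$
These are nonconstant affine functions of $z$, so (D.4) holds for all but countably many such centers. Integrating over $z$ and cancelling $2\delta$ gives
$$\frac{p^2}{\log^22}\int_{2^{-N-2}}^{1/4}\int_{\mathbb T}\int_S\mathbb E_\xi\big[\mathbb 1_{\mathcal E}\,q^ap^b\big]\,\frac{d\alpha\,dl\,d\varepsilon}{\varepsilon^2}\le(2w+3)^2.$$
The law of $(\alpha,l,\varepsilon)$ in Section 3 is $d\alpha\,dl\,d\varepsilon/(\varepsilon^2N\log2)$. Since $\log2<1$, the lemma follows. ∎
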